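# On Under- and Overconfidence of Focal Loss: A Log-Concavity Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focal loss is widely used to train classifiers, although the scores it produces are not class-posterior probabilities. Charoenphakdee, Vongkulbhisal, Chairatanakul, and Sugiyama proved that its risk minimizer is overconfident below one threshold and underconfident above another. In this paper, we give a short proof of their theorem at full strength. We first show that the function defining the thresholds is strictly log-concave, which can be read off from a classical integral for the logarithm. We then deduce the theorem. The argument differentiates the loss once, takes no other derivative, and treats all values of the focusing parameter together. As a by-product, log-concavity also proves a conjecture of Shah, Cardone, and Dytso on three-class problems.

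## 1 Introduction

The meaning of a classifier's confidence score depends on the loss used in training. With the cross-entropy loss, the risk minimizer is the class-posterior probability itself. With other losses, the minimizer may predict the right class while reporting the wrong probability, and it is then useful to know the direction of the error.

For the focal loss (Lin et al., 2017), Mukhoti et al. (2020) observed that training often reduces the overconfidence of neural networks. Charoenphakdee et al. (2021) analyzed the risk minimizer. Their main theorem (Thm. 8 there) shows that it can err in either direction, and locates both behaviors through a scalar function $\varphi$. Most of the work lies in two facts: $\varphi$ is unimodal, and $v/\varphi(v)$ is increasing. Each was proved by a separate analysis of the signs of derivatives. Later treatments (Komisarenko and Kull, 2024; Shah et al., 2026) also rely on such analyses.

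Our aim is to replace these calculations with one observation. The contributions are the following:

- In Sec. 3, we show that $\varphi$ is strictly log-concave and that $v/\varphi(v)$ is increasing, both from the same formula (Lem. 2).
- In Secs. 4.1 and 4.2, we derive the under/overconfidence theorem (Thm. 5). The other three theorems of Charoenphakdee et al. (2021) come with it (Thm. 3 and Cor. 6).
- In Sec. 4.3, we use log-concavity to prove Conjecture 1 of Shah et al. (2026) (Prop. 7).

The complete proof of the main theorem is Appx. A.1–A.3. It uses no result from the cited papers.

## 2 Preliminaries

This section fixes the setting and the notation. All logarithms are natural.

### 2.1 Multiclass classification

Let $K\ge2$ be the number of classes, $\Delta^K$ the probability simplex in $\mathbb R^K$, and $\boldsymbol e_i$ the $i$-th one-hot vector. Every statement below concerns a single input $\boldsymbol x$, which we suppress. We write $\boldsymbol\eta\in\Delta^K$ for its class-posterior probability and $\boldsymbol u\in\Delta^K$ for a score vector. The pointwise conditional risk of a loss $\ell$ is
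$$W(\boldsymbol u;\boldsymbol\eta)=\sum_{i=1}^K\eta_i\,\ell(\boldsymbol u,\boldsymbol e_i),$$
with the convention $0\cdot\infty=0$.

**Definition 1 (Classification-calibration and strict properness).** A loss is *classification-calibrated* if, for every $\boldsymbol\eta$, each top-scoring class of each minimizer of $W(\cdot\,;\boldsymbol\eta)$ is a most probable class. It is *strictly proper* if, for every $\boldsymbol\eta$, the unique minimizer is $\boldsymbol\eta$.

### 2.2 Focal loss

For $\gamma\ge0$, the focal loss is $\ell(\boldsymbol u,\boldsymbol e_i)=L(u_i)$, where
$$L(v)=-(1-v)^\gamma\log v,\qquad L(0)=+\infty,\quad L(1)=0 .$$
Its risk is lower semicontinuous on the compact set $\Delta^K$ and finite at the uniform vector. Hence it attains a finite minimum. Throughout, $\boldsymbol q$ denotes any minimizer.

Following Charoenphakdee et al. (2021), we define, for $0\le v<1$,
$$\varphi(v)=(1-v)^\gamma-\gamma(1-v)^{\gamma-1}v\log v,\qquad h(v)=\frac{v}{\varphi(v)},\tag{1}$$
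where $0\log0=0$. The function $\varphi$ is continuous and positive on $[0,1)$, and $\varphi(0)=1$. For $\gamma>0$, it extends continuously by $\varphi(1)=0$. On $(0,1)$, we have
$$L'(v)=-\frac{\varphi(v)}{v}=-\frac1{h(v)}.\tag{2}$$
Thus $\varphi$ is the weight that the focal loss puts on the cross-entropy gradient.

## 3 Focal loss has a log-concave gradient weight

This section contains the observation behind our proof. For $0\le v<1$, we can write
$$\varphi(v)=(1-v)^\gamma\bigl(1+\gamma r(v)\bigr),\qquad r(v)=\frac{-v\log v}{1-v}=\int_0^1\frac{v}{t+(1-t)v}\,dt.\tag{3}$$
The last equality follows from the substitution $s=t+(1-t)v$. It is the classical integral for the reciprocal of the logarithmic mean (see Carlson, 1972), multiplied by $v$.

The integrand is concave in $v$, and it becomes decreasing when divided by $v$. These two facts give the first two items of the next lemma (proved in Appx. A.2).

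**Lemma 2.** *Let $\gamma>0$. Then:*

1. *$\log\varphi$ is strictly concave on $[0,1)$.*
2. *$h$ is strictly increasing on $[0,1)$.*
3. *$\varphi(v)>1$ for all sufficiently small $v>0$, and $\varphi(1/2)<1$.*

Items 2 and 3 were first obtained by Charoenphakdee et al. (2021, Lems. 13 and 14). Item 1 strengthens the unimodality shown there, and we are not aware of an earlier statement of it.

## 4 On confidence score of focal risk minimizer

We now compare $\boldsymbol q$ with $\boldsymbol\eta$. We first express $\boldsymbol\eta$ through $\boldsymbol q$, and then examine their largest and smallest entries.

### 4.1 Risk minimizer determines class-posterior probability

The first-order optimality condition takes the following form (proved in Appx. A.1).

**Theorem 3 (Charoenphakdee et al., 2021, Thm. 11).** *Let $\gamma\ge0$. If $\boldsymbol q$ is one-hot, then $\boldsymbol\eta=\boldsymbol q$. Otherwise,*
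$$\eta_i=\frac{h(q_i)}{\sum_{j=1}^Kh(q_j)}\qquad\text{for all } i.\tag{4}$$

### 4.2 Two thresholds govern under/overconfidence

Let $\mathcal S^K$ be the set of vectors in $\Delta^K$ whose nonzero entries are all equal. By Thm. 3, $\boldsymbol q\in\mathcal S^K$ implies $\boldsymbol q=\boldsymbol\eta$, so only the case $\boldsymbol q\notin\mathcal S^K$ needs study.

**Definition 4 (Charoenphakdee et al., 2021).** The minimizer $\boldsymbol q$ is *$\boldsymbol\eta$-overconfident* ($\boldsymbol\eta$OC) if $\max_iq_i>\max_i\eta_i$, and *$\boldsymbol\eta$-underconfident* ($\boldsymbol\eta$UC) if $\max_iq_i<\max_i\eta_i$.

The main theorem is the following (proved in Appx. A.3).

**Theorem 5 (Charoenphakdee et al., 2021, Thm. 8).** *Let $\gamma>0$. The function $\varphi$ has a unique maximizer $\tau_{\rm oc}$ on $[0,1]$, and the equation $\varphi(v)=1$ has a unique solution $\tau_{\rm uc}$ in $(0,1)$. Moreover:*

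1. *$0<\tau_{\rm oc}<\tau_{\rm uc}<1/2$.*
2. *If $\boldsymbol q\notin\mathcal S^K$ and $\max_iq_i\in(0,\tau_{\rm oc}]$, then $\boldsymbol q$ is $\boldsymbol\eta$OC.*
3. *If $\boldsymbol q\notin\mathcal S^K$ and $\max_iq_i\in[\tau_{\rm uc},1)$, then $\boldsymbol q$ is $\boldsymbol\eta$UC.*

In particular, $\boldsymbol q$ is $\boldsymbol\eta$UC whenever $1/2<\max_iq_i<1$. For $K=2$, this covers every minimizer that is neither uniform nor one-hot. The two basic properties of the loss also follow at once (proved in Appx. A.4).

**Corollary 6 (Charoenphakdee et al., 2021, Thms. 3 and 5).** *The focal loss is classification-calibrated for every $\gamma\ge0$. It is not strictly proper for any $\gamma>0$.*

### 4.3 Focal loss overestimates the rarest of three classes

Shah et al. (2026) showed that the focal loss can make a small probability even smaller, which they call over-suppression. They ruled this out for two classes and gave an example with four. Their Conjecture 1 says that it cannot happen with three. Log-concavity makes $1/\varphi$ convex, so Jensen's inequality applies to Eq. (4) and settles the question (proved in Appx. A.5).

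**Proposition 7.** *Let $\gamma>0$. Suppose that the positive entries of $\boldsymbol\eta$ are $\eta_1\ge\eta_2\ge\eta_3$, not all equal. Then $q_3>\eta_3$.*

### 4.4 Discussion

The table compares how the scalar facts behind Thm. 5 are established.

| Fact | Charoenphakdee et al. (2021) | Shah et al. (2026) | This paper |
|---|---|---|---|
| $\varphi$ is unimodal | Compute $\varphi'$, extract a factor, and differentiate that factor twice (Lem. 13) | Reduce the sign of $\varphi'$ to a comparison of $\gamma$ with an auxiliary function, and show that function is monotone (Prop. 3) | The integrand in (3) is concave |
| $h$ is increasing, i.e., $L$ is strictly convex | Compute $h'$, split at $\gamma=1$, and take three derivatives of an auxiliary function (Lem. 14) | Compute $L''$ and show that it is positive (Prop. 1) | The integrand in (3), divided by $v$, is decreasing |

Komisarenko and Kull (2024, Prop. 1) likewise obtain convexity from the sign of $L''$. For the bound $\varphi(1/2)<1$, the original proof differentiates in $\gamma$, whereas here it is the inequality $1+s<e^s$.

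Several ingredients are not ours. The factor $(1-v)^\gamma$ is already pulled out in the calibration map of Komisarenko and Kull (2024). Appx. A.1 is the standard exchange form of the Lagrange condition used by Charoenphakdee et al. (2021). The comparison with a weighted average at the end of Appx. A.3 is also their idea. What we add is the use of the integral in Eq. (3) and the log-concavity it reveals.

## 5 Conclusions

We showed that the gradient weight of the focal loss is strictly log-concave. The formula that proves this replaces both technical lemmas behind the under/overconfidence theorem, with no loss of generality. The same property rules out over-suppression for three classes.

## A Proofs

Secs. A.1 and A.2 are independent of each other, and together they give the main theorem in Sec. A.3. The last two sections are applications.

**Proof index:**

- Sec. A.1: Thm. 3 (recovery formula)
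- Sec. A.2: Lem. 2 (log-concavity and monotonicity)
- Sec. A.3: Thm. 5 (under/overconfidence)
- Sec. A.4: Cor. 6 (calibrated but not strictly proper)
- Sec. A.5: Prop. 7 (three classes)

### A.1 Proof of Thm. 3: Risk minimizer determines class-posterior probability

*Proof.* The minimum risk is finite, so $q_i=0$ forces $\eta_i=0$. This settles the one-hot case.

Otherwise, every $q_i$ is less than $1$. If $q_i,q_j>0$, then $\boldsymbol q+\varepsilon(\boldsymbol e_i-\boldsymbol e_j)\in\Delta^K$ for all small $|\varepsilon|$. The risk along this line is minimal at $\varepsilon=0$, so $\eta_iL'(q_i)=\eta_jL'(q_j)$. By Eq. (2), there is a constant $\lambda$ such that $\eta_i=\lambda h(q_i)$ whenever $q_i>0$. The same equation holds when $q_i=0$, since both sides vanish. Summing over $i$ gives $\lambda=1/\sum_jh(q_j)$. ∎

### A.2 Proof of Lem. 2: $\varphi$ is log-concave and $h$ is increasing

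*Proof.* **Item 1:** For each $t\in(0,1)$, the integrand in Eq. (3) equals
$$\frac1{1-t}\left(1-\frac{t}{t+(1-t)v}\right),$$
which is concave in $v\ge0$. Hence $r$ is concave. So is $\log(1+\gamma r)$, because the logarithm is increasing and concave. Adding the strictly concave function $\gamma\log(1-v)$ gives $\log\varphi$.

**Item 2:** For $0<v<1$, Eq. (3) gives
$$\frac1{h(v)}=(1-v)^\gamma\left(\frac1v+\gamma\int_0^1\frac{dt}{t+(1-t)v}\right),$$
a product of two positive, strictly decreasing functions. Also, $h(0)=0$.

**Item 3:** By Eq. (1), $\varphi(v)=1+\gamma v\log(1/v)+O(v)$ as $v\downarrow0$, which exceeds $1$ for small $v$. With $s=\gamma\log2>0$, we have $\varphi(1/2)=(1+s)e^{-s}<1$. ∎

### A.3 Proof of Thm. 5: Two thresholds govern under/overconfidence

*Proof.* Let $g=\log\varphi$. By Lem. 2, this continuous function is strictly concave on $[0,1)$. It vanishes at $0$, is positive just to the right of $0$, and is negative at $1/2$.

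**Item 1:** By the intermediate value theorem, $g$ has a zero $\tau_{\rm uc}\in(0,1/2)$. Strict concavity makes $g$ positive on $(0,\tau_{\rm uc})$ and negative on $(\tau_{\rm uc},1)$, so there is no other zero in $(0,1)$. It follows that $g$ attains its maximum in $(0,\tau_{\rm uc})$. By strict concavity again, the maximizer $\tau_{\rm oc}$ is unique, and $g$ is strictly increasing on $[0,\tau_{\rm oc}]$.

**Items 2 and 3:** Let $m=\max_iq_i$. Since $\boldsymbol q\notin\mathcal S^K$, we have $m<1$, and some entry of $\boldsymbol q$ lies in $(0,m)$. Since $h$ is increasing, Eq. (4) gives $\max_i\eta_i=h(m)/\sum_jh(q_j)$. Equivalently,
$$\frac{m}{\max_i\eta_i}=\sum_{j=1}^Kq_j\,\frac{\varphi(m)}{\varphi(q_j)}.\tag{5}$$
The right-hand side is an average of ratios with weights $q_j$. Entries $q_j=0$ have no weight, and entries $q_j=m$ have ratio $1$. Consider the remaining entries, for which $0<q_j<m$.

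- If $m\le\tau_{\rm oc}$, then $g(q_j)<g(m)$. Each remaining ratio exceeds $1$, and hence so does the average. Thus $\boldsymbol q$ is $\boldsymbol\eta$OC.
- If $m\ge\tau_{\rm uc}$, then strict concavity gives $g(q_j)>\min\{g(0),g(m)\}=g(m)$. Each remaining ratio is below $1$, and hence so is the average. Thus $\boldsymbol q$ is $\boldsymbol\eta$UC. ∎

### A.4 Proof of Cor. 6: Calibrated but not strictly proper

*Proof.* The function $h$ is strictly increasing, by Lem. 2 if $\gamma>0$ and because $h(v)=v$ if $\gamma=0$. By Thm. 3, the largest entries of $\boldsymbol q$ and $\boldsymbol\eta$ therefore occur at the same indices. This proves classification-calibration.

For $\gamma>0$, take $\boldsymbol\eta=(3/4,1/4,0,\dots,0)$. If $\boldsymbol\eta$ minimized $W(\cdot\,;\boldsymbol\eta)$, then Thm. 5 would give $3/4<3/4$. Hence the loss is not strictly proper. ∎

### A.5 Proof of Prop. 7: Focal loss overestimates the rarest of three classes

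*Proof.* By Thm. 3 and Lem. 2, $\boldsymbol q$ has the same support, order, and ties as $\boldsymbol\eta$. Put $u=q_3$ and $b=(q_1+q_2)/2=(1-u)/2$, so that $0<u<1/3<b$. As before, let $g=\log\varphi$.

**Step 1: $g(u)>g(b)$.** The non-strict version is due to Shah et al. (2026, Prop. 3). We need strictness, so we include a proof. For $0\le x\le1/3$, let
$$D(x)=\log\frac{2(1-x)}{1+x}+r(x)-r\!\left(\frac{1-x}2\right).$$
This function is continuous, and $D(0)=D(1/3)=0$. By Eq. (3), $r$ is increasing, and
$$r''(v)=-\int_0^1\frac{2t(1-t)}{(t+(1-t)v)^3}\,dt$$
is negative and increasing on $(0,1)$. For $0<x<1/3$, we have $x<(1-x)/2$, and so
$$D''(x)=\left[\frac1{(1+x)^2}-\frac1{(1-x)^2}\right]+\left[r''(x)-\frac14\,r''\!\left(\frac{1-x}2\right)\right]<0.$$
Hence $D(u)>0$. Since $r(b)\ge r(u)\ge0$ and $y\mapsto\log(1+y)$ is $1$-Lipschitz on $[0,\infty)$, Eq. (3) yields
$$g(u)-g(b)\ge\gamma\log\frac{1-u}{1-b}-\gamma\bigl(r(b)-r(u)\bigr)=\gamma D(u)>0.$$

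**Step 2: Jensen's inequality.** Let $w=(q_1^2+q_2^2)/(q_1+q_2)$, which lies in $[b,1)$. Step 1 and the concavity of $g$ give $g(w)\le g(b)<g(u)$. The function $1/\varphi=e^{-g}$ is convex, so
$$h(q_1)+h(q_2)=\frac{q_1}{\varphi(q_1)}+\frac{q_2}{\varphi(q_2)}\ge\frac{1-u}{\varphi(w)}>\frac{1-u}{\varphi(u)}.$$
Adding $h(u)=u/\varphi(u)$ gives $\sum_jh(q_j)>1/\varphi(u)$. By Eq. (4), $\eta_3<h(u)\varphi(u)=q_3$. ∎
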